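# Constant Regret in General-Sum Games Under Random Feedback Losses and Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncoupled learners can keep their regret bounded in every finite game, provided that each of them sees its payoff vector in every round. We study whether this remains possible when feedback is lost or delayed at random. We develop an optimistic exponential-weights learner whose total squared movement is only logarithmic in the variation of its inputs. For the lossy feedback scenario, where the agents have unknown and heterogeneous delivery probabilities, we prove that every agent's regret is bounded uniformly in time, with the unobserved rounds included. With $d$ actions, at most $N$ neighbors and a common delivery probability $p$, the expected supremum of the regret is $\mathcal O(\sqrt N\log d/p)$, and the dependence on $p$ is optimal. We then treat the stale feedback scenario, where observations have random, unbounded and unobserved ages, and again obtain constant regret. In both scenarios, the empirical play approaches the set of coarse correlated equilibria at rate $\mathcal O(1/T)$ almost surely.

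## I. Introduction

No-regret learning is the standard decentralized route to equilibrium. If every agent has regret at most $R$ after $T$ rounds, then the empirical play is an $(R/T)$-approximate coarse correlated equilibrium (CCE). An adversary can force regret of order $\sqrt T$, but agents that all follow a suitable rule do much better. This was first shown for zero-sum games [1], [2]. For general-sum games, the bound fell from $\mathcal O(T^{1/4})$ [3] to $\mathcal O(\log^4T)$ [4] and then to $\mathcal O(\log T)$ [5], [6]. Constant regret has recently been obtained through higher-order optimism [7] and multiplicative optimism [8].

These results deliver the current payoff vector to every agent in every round. On a network, packets are dropped or arrive late, and different agents are affected at different times. Deterministic feedback is an explicit standing assumption of [7], which notes that lower bounds generally obstruct constant regret without it. To our knowledge, it has been open whether constant regret survives any positive rate of random loss in general-sum games.

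Several works address imperfect feedback in narrower settings. Zhou et al. [9] proved asymptotic convergence under random losses in variationally stable games. Hsieh et al. [10] obtained constant regret under multiplicative noise in unconstrained variationally stable games. For zero-sum polymatrix games, Ao, Cen and Chi [11] reach a last-iterate $\epsilon$-Nash equilibrium in $\widetilde{\mathcal O}(1/\epsilon)$ rounds under a fixed known delay, but need $\widetilde{\mathcal O}(1/\epsilon^2)$ rounds under random delays. Fujimoto, Abe and Ariu [12] bound the sum of the regrets by a constant, also for a fixed known delay.

Two generic remedies apply to general-sum games. Importance weighting gives regret $\mathcal O(\sqrt{T\log d/p})$ [13]. Alternatively, $n$ agents who all know the smallest delivery probability $p_{\min}$ can repeat each strategy for $\Theta(\log(nT)/p_{\min})$ rounds and simulate a lossless algorithm. The resulting bound grows with $T$, and it charges every agent for the worst channel in the network.

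Removing these defects raises two challenges. First, the neighbors of an agent may update arbitrarily many times between two of its observations. Prediction errors are therefore amplified by a factor that no agent knows. Second, regret counts the rounds that were never observed, and the sampling error over those rounds can be of order $\sqrt T$.

We resolve both challenges with one learner. Its squared movement is logarithmic in the variation of its inputs, so the loop formed by the agents is stable under any finite amplification. Its regret bound also has negative second-order terms. These cancel the sampling error caused by losses (Theorem 1) and the lag caused by delays (Theorem 2). The learner needs no knowledge of the horizon, the game or the channels.

Several ingredients come from earlier work. Separate step sizes for the optimistic term and the cumulative payoff appear in [10]. Slowing down an agent whose regret is negative is the principle of [6]. Multiplicative optimism as a route to constant regret is due to [8], and we claim no novelty for the lossless case. Step sizes tuned by variation and by variance follow [2] and [14], and adding a bonus to cover a deviation term goes back to [15]. Lemma 3 refines the recursion of Yan and Cao [16, Lemma 5], which bounds the error of a last received value by the movement of its sender.

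*Notations:* We write $[d]=\{1,\dots,d\}$, and $\mathbf 1_a$ is the $a$th standard basis vector. Squares, roots and exponentials of vectors are entrywise, and $\mathrm{sm}(\theta)=e^\theta/\|e^\theta\|_1$. For distributions $x,y$ on $[d]$, the Hellinger distance is $h(x,y)=\|\sqrt x-\sqrt y\|_2$. The standard deviation of $g(a)$ under $a\sim x$ is $\mathrm{sd}_x(g)$. Throughout, $\Lambda=2+\ln d$. In the theorems, $\mathcal O(\cdot)$ hides only absolute constants.

## II. Lossy Feedback Scenario

In this section, each payoff vector either arrives at once or is lost.

### A. Problem Formulation

There are $n\ge2$ agents, each with $d\ge2$ actions. The payoff of agent $i$ is an arbitrary $[0,1]$-valued function of its own action and the actions of a nonempty set $\mathcal N_i$ of other agents. Let $N=\max_i|\mathcal N_i|$. Every finite game is covered by taking $N=n-1$.

In round $t$, agent $i$ chooses a mixed strategy $x_i^{(t)}$. Its payoff vector $u_i^{(t)}\in[0,1]^d$ lists the expected payoff of each action against the strategies $x_j^{(t)}$, $j\in\mathcal N_i$. Its regret is
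$$
\mathrm{Reg}_i(T)=\max_{a\in[d]}\sum_{t=1}^T\big\langle \mathbf 1_a-x_i^{(t)},u_i^{(t)}\big\rangle .
$$
At the end of the round, the agent observes $u_i^{(t)}$ if $B_i^{(t)}=1$ and nothing if $B_i^{(t)}=0$. It has no other information about the payoffs.

**Assumption 1.** The indicators $B_i^{(t)}$ are adapted to a filtration $(\mathcal F_t)$, and $\mathbb P(B_i^{(t)}=1\mid\mathcal F_{t-1})=p_i\in(0,1]$.

The $p_i$ are unknown. Losses at different agents in the same round may be arbitrarily correlated.

### B. Algorithm Development

We first describe a learner that accepts any inputs $g_1,g_2,\ldots\in[0,1]^d$.

> **Algorithm 1** (parameter $\gamma_0\in(0,1/8]$). Set $g_0=S_0=0$ and $V_0=W_0=0$. For $k=1,2,\dots$:
>
> 1. Set $\gamma_k=\big(\gamma_0^{-2}+V_{k-1}/\Lambda\big)^{-1/2}$ and $\eta_k=\big(8/\gamma_k+W_{k-1}/(8\Lambda)\big)^{-1}$.
> 2. Output $x_k=\mathrm{sm}(\eta_kS_{k-1}+\gamma_kg_{k-1})$ and wait for the input $g_k$.
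> 3. Compute $r_k(a)=g_k(a)-\langle x_k,g_k\rangle$, $\ v_k=\langle x_k,r_k^2\rangle$ and $\delta_k=\|g_k-g_{k-1}\|_\infty$.
> 4. Update $S_k=S_{k-1}+r_k+\gamma_kr_k^2/8$, $\ V_k=V_{k-1}+\delta_k^2$ and $W_k=W_{k-1}+\gamma_kv_k$.

Each agent runs its own copy, plays the current output, and supplies $u_i^{(t)}$ as the next input whenever $B_i^{(t)}=1$. After a loss, it keeps its strategy and its last received vector. Hence $x_i^{(t)}$ and $u_i^{(t)}$ are $\mathcal F_{t-1}$-measurable.

The two step sizes have different roles. When the last received vector is a good prediction, the optimistic term earns a gain of order $\gamma_kv_k$. Part of this gain pays for decreasing $\eta_k$, which makes the movement square-summable. Another part pays for the bonus $\gamma_kr_k^2/8$. The step $\gamma_k$ decreases only when predictions fail.

### C. Main Results

**Theorem 1.** Let Assumption 1 hold, and let all agents use Algorithm 1 with the same $\gamma_0$. Define
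$$
\chi_i=\sum_{j\in\mathcal N_i}\Big(2+\frac{4p_j}{p_i}\Big),\qquad L=1+2\ln\Big(1+14\gamma_0^2\max_j\chi_j\Big).
$$
Then, in every game and for every agent $i$,
$$
\mathbb E\Big[\sup_{T\ge1}\mathrm{Reg}_i(T)\Big]\le\frac{48\Lambda}{p_i}\sqrt{\gamma_0^{-2}+7\chi_iL}.
$$
For $\gamma_0=1/8$, this is $\mathcal O\big(p_i^{-1}\log d\,\sqrt{\chi_i\log\max_j\chi_j}\big)$. If all $p_i$ equal $p$ and $\gamma_0=1/(8\sqrt N)$, it is $\mathcal O(\sqrt N\log d/p)$.

**Proposition 1.** Let Assumption 1 hold.

(a) If agent $i$ uses Algorithm 1 and the vectors $u_i^{(t)}\in[0,1]^d$ are arbitrary and $\mathcal F_{t-1}$-measurable, then
$$
\mathbb E\,\mathrm{Reg}_i(T)\le \frac{48\Lambda}{\gamma_0p_i}+48\sqrt{\frac{\Lambda T}{p_i}}.
$$

(b) For every learning rule, there is a game in which $\mathbb E\sup_T\mathrm{Reg}_i(T)\ge1/(2p_i)$.

**Remark 1.** The supremum over time and the maximum over actions are both inside the expectation. Thus the realized distribution $\frac1T\sum_{t\le T}\bigotimes_ix_i^{(t)}$ is a $(C/T)$-approximate CCE for all $T$ simultaneously, where $C$ is an integrable random variable.

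**Remark 2.** The bound depends on the degrees and not on the number of agents. An agent with a perfect channel has $\chi_i\le6N$. The worst channel affects its bound only through the factor $\sqrt{\log(2N/p_{\min})}$, whereas repetition costs it a factor $\log(nT)/p_{\min}$.

**Remark 3.** Part (b) shows that the factor $1/p$ is optimal. Part (a) shows that an agent remains protected if the others deviate. Its leading term has the minimax order for prediction from $p_iT$ observations [13].

### D. Performance Analysis

We use the following standard properties of the Hellinger distance.

**Fact 1.** The distance $h$ is a metric, and $\|x-y\|_1\le2h(x,y)$. For every $[0,1]$-valued function $f$ of the actions of a set $J$ of agents,
$$
\big|\mathbb E_{\otimes_jx_j}f-\mathbb E_{\otimes_jy_j}f\big|^2\le\sum_{j\in J}h^2(x_j,y_j).
$$

The first inequality is Cauchy–Schwarz. The second follows from the first because $1-h^2/2$ is multiplicative over product distributions.

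The next lemma is deterministic and contains all that we need about the learner.

**Lemma 1.** Let $G_K=(\gamma_0^{-2}+V_K/\Lambda)^{1/2}$. For all inputs, all $K\ge0$ and all $a\in[d]$,

(a) $\displaystyle\sum_{k\le K}r_k(a)+\frac1{8G_K}\sum_{k\le K}\big(r_k(a)^2+v_k\big)\le11\Lambda G_K$;

(b) $\displaystyle\sum_{k\le K}h^2(x_{k+1},x_k)\le6\Lambda\big(1+\ln(\gamma_0^2G_K^2)\big)$.

The proof is in Appendix A. Write $V_i(T)$ and $G_i(T)$ for the values of $V$ and $G$ at agent $i$ after round $T$, and define the movement
$$
P_i(T)=\sum_{t\le T}h^2\big(x_i^{(t+1)},x_i^{(t)}\big).
$$
All three are nondecreasing in $T$. We write $G_i=G_i(\infty)$ and $P_i=P_i(\infty)$ for the limits. Because of the logarithm in Lemma 1(b), any linear bound of variation by movement suffices to control both.

**Lemma 2.** Suppose that all agents use Algorithm 1 with the same $\gamma_0$ and at most one input per round. Suppose that, for some constants $\chi_i$,
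$$
\mathbb EV_i(T)\le\chi_i\big(1+\max_j\mathbb EP_j(T)\big)\quad\text{for all $i$ and all }T<\infty. \tag{1}
$$
Let $L=1+2\ln(1+14\gamma_0^2\max_j\chi_j)$. Then $\mathbb EG_i^2\le\gamma_0^{-2}+7\chi_iL$ and $(\mathbb EP_i^2)^{1/2}\le6\Lambda L$.

The proof is in Appendix B. Next, we bound the variation that the losses create.

**Lemma 3.** In the setting of Theorem 1,
$$
\mathbb EV_i(T)\le1+\sum_{j\in\mathcal N_i}\Big(2+\frac{4p_j}{p_i}\Big)\mathbb EP_j(T).
$$

The proof is in Appendix C. Finally, we pass from the observed rounds to all rounds.

**Lemma 4.** Let agent $i$ use Algorithm 1 under Assumption 1, with arbitrary $\mathcal F_{t-1}$-measurable vectors $u_i^{(t)}\in[0,1]^d$. If $T\le\infty$ and $\mathbb EG_i(T)^2\le\sigma^2$, then
$$
\mathbb E\sup_{t\le T}\mathrm{Reg}_i(t)\le48\Lambda\sigma/p_i .
$$

The proof is in Appendix D.

**Proof of Theorem 1.** Since $\chi_i\ge1$, Lemma 3 implies (1). Lemma 2 gives $\mathbb EG_i^2\le\gamma_0^{-2}+7\chi_iL$, and Lemma 4 with $T=\infty$ gives the bound. If all $p_i$ are equal and $\gamma_0=1/(8\sqrt N)$, then $\chi_i\le6N$ and $L\le3$. ∎

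**Proof of Proposition 1.** Each input adds at most $1$ to $V_i$, so $\mathbb EV_i(T)\le p_iT$. Part (a) is Lemma 4 with $\sigma^2=\gamma_0^{-2}+p_iT/\Lambda$.

For (b), draw $a^*$ uniformly from $[d]$, independently of the channels. Pay agent $i$ one for playing $a^*$ and zero otherwise. Its regret against $a^*$ is nonnegative in every round. Up to and including the first successful round, its play is independent of $a^*$. This period has expected length $1/p_i$ and costs $1-1/d\ge1/2$ per round on average. Some value of $a^*$ therefore attains the bound. ∎

## III. Stale Feedback Scenario

We now let feedback be outdated by a random amount that the learner does not observe. Different parts of a payoff may also travel over different links.

### A. Problem Formulation and Preliminaries

The payoff of agent $i$ is a convex combination of finitely many components $c\in\mathcal C_i$, with weights $w_c$. Each component is a $[0,1]$-valued function of the actions of $i$ and $\mathcal N_i$. Thus $u_i^{(t)}=\sum_cw_cu_c^{(t)}$, and we set $u_c^{(0)}=0$. A general game can use a single component, and a polymatrix game can use one component per neighbor.

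At the end of round $t$, agent $i$ sees only
$$
g_i^{(t)}=\sum_{c\in\mathcal C_i}w_c\,u_c^{(\tau_c(t))},\qquad \tau_c(t)\in\{0,\dots,t\}.
$$
Regret is still measured with the true vectors $u_i^{(t)}$. Let $I_c^{s,l}$ be the indicator of the event $\tau_c(s+l)<s$.

**Assumption 2.** The times $\tau_c(t)$ are adapted to a filtration $(\mathcal F_t)$. There are constants $q_{c,l}$ with $\mathbb E[I_c^{s,l}\mid\mathcal F_{s-1}]=q_{c,l}$ for all $s\ge1$ and $l\ge0$. For each agent $i$, there are constants $\alpha_i$ and $\kappa_i\ge1$ such that every $c\in\mathcal C_i$ satisfies
$$
\sum_{l\ge0}q_{c,l}=\alpha_i,\qquad\sum_{l\ge0}\sqrt{q_{c,l}}\le\kappa_i,\qquad\sum_{l\ge0}(l+1)\sqrt{q_{c,l}}\le\kappa_i^2 .
$$

The first condition says that the channels into one agent have the same mean age. It is automatic for a single channel, and different agents may have different mean ages. The following models give such channels. In each, the variables $D_t$ are i.i.d. over rounds, jointly for all channels, and may be correlated within a round.

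1. *Random ages, as in [11].* Here $\tau_c(t)=\max\{t-D_t,0\}$ and $q_{c,l}=\mathbb P(D>l)$. A finite $\kappa_i$ exists if $D$ has a finite moment of some order greater than four.
2. *Delayed and lost packets.* The packet of round $s$ arrives in round $s+D_s$, where $D_s\in\{0,1,\dots,\infty\}$. The receiver holds the most recently sent packet that has arrived. Then $q_{c,l}=\prod_{m=0}^l\mathbb P(D>m)$. A finite $\kappa_i$ exists whenever $\mathbb P(D<\infty)>0$, with no moment condition.
3. *Link failures, as in [16].* This is the case $D\in\{0,\infty\}$ of the previous model. If $\mathbb P(D=0)=p$, then $q_{c,l}=(1-p)^{l+1}$ and we can take $\kappa_i=2/p$.

We need one standard martingale inequality.

**Fact 2.** If $(\xi_s)$ is a square-integrable martingale difference sequence in $\mathbb R^d$, then
$$
\mathbb E\sup_T\Big\|\sum_{s\le T}\xi_s\Big\|_\infty^2\le4e^2\Lambda\sum_s\mathbb E\|\xi_s\|_\infty^2 .
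$$

Indeed, the $2$-smoothness of $\ell_q$ gives $\mathbb E\|\sum_s\xi_s\|_q^2\le(q-1)\sum_s\mathbb E\|\xi_s\|_q^2$ for $q\ge2$ [17]. Take $q=\Lambda$, so that $\|\cdot\|_\infty\le\|\cdot\|_q\le e\|\cdot\|_\infty$, and apply Doob's inequality.

### B. Algorithm Development

Each agent runs Algorithm 1 with $\gamma_0=1/8$ and supplies $g_i^{(t)}$ in every round, as though it were fresh. The learner does not estimate the ages. As before, $x_i^{(t)}$ and $u_c^{(t)}$ are $\mathcal F_{t-1}$-measurable.

### C. Main Results

**Theorem 2.** Let Assumption 2 hold, and let all agents follow this rule. Then, in every game and for every agent $i$,
$$
\mathbb E\Big[\sup_{T\ge1}\mathrm{Reg}_i(T)\Big]=\mathcal O\Big(\kappa_i^3\sqrt{|\mathcal N_i|}\,\log d\;\log^{3/2}\big(2N\max_j\kappa_j\big)\Big).
$$

**Remark 4.** In a constant-sum polymatrix game, payoff vectors are linear in the strategy profile. The Nash gaps of the time-averaged profile therefore sum to $\sum_i\mathrm{Reg}_i(T)/T$. Theorem 2 thus gives an expected gap of $\epsilon$ after $\mathcal O(1/\epsilon)$ rounds under random delays, compared with $\widetilde{\mathcal O}(1/\epsilon^2)$ in [11]. Our guarantee is for the average, whereas that of [11] is for the last iterate.

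**Remark 5.** Suppose that the link from $j$ to $i$ succeeds independently with probability $p_{ij}$. If these probabilities are unknown, Theorem 1 applies to the rounds in which all incoming links succeed, with $p_i=\prod_jp_{ij}$. In a polymatrix game, an agent that knows its incoming probabilities can instead discard packets at random to equalize them. Theorem 2 then applies with $\kappa_i=2/\min_jp_{ij}$, and the dependence on the degree is polynomial.

### D. Performance Analysis

Fix an agent $i$ and omit its index. Let $\varepsilon^{(t)}=u^{(t)}-g^{(t)}$ be the staleness error, and let $U(T)=\sum_{t\le T}v_t$. Define
$$
H_1=1,\qquad H_s^2=\sum_{j\in\mathcal N_i}h^2\big(x_j^{(s)},x_j^{(s-1)}\big)\ \ (s\ge2),\qquad \mathcal H_T^2=\mathbb E\sum_{s\le T}H_s^2 .
$$
Then $\mathcal H_T^2\le1+\sum_{j\in\mathcal N_i}\mathbb EP_j(T)$.

**Lemma 5.** For every $T$, we have $\mathbb E\sum_{t\le T}\|\varepsilon^{(t)}\|_\infty^2\le\kappa^2\mathcal H_T^2$ and $\mathbb EV(T)\le9\kappa^2\mathcal H_T^2$.

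The proof is in Appendix E. The errors enter the regret linearly, so square-summability alone would give only $\mathcal O(\sqrt T)$. The next lemma shows that they largely cancel over time.

**Lemma 6.** Suppose that $\mathcal H_\infty$ and $\mathbb EP$ are finite. There is a random variable $R\ge0$ such that, for all $T$ and $a$,
$$
\sum_{t\le T}\big\langle\mathbf 1_a-x^{(t)},\varepsilon^{(t)}\big\rangle\le2\kappa\sqrt{P\,U(T)}+R,
$$
and
$$
\mathbb ER\le3\kappa^2+\kappa\,\mathbb EP+4\kappa^2\mathcal H_\infty\sqrt{\mathbb EP}+11\kappa^{3/2}\sqrt\Lambda\,\mathcal H_\infty .
$$

The proof is in Appendix F.

**Proof of Theorem 2.** By Lemma 5, condition (1) holds with $\chi_i=9\kappa_i^2|\mathcal N_i|$. Lemma 2 then applies with $L=\mathcal O(\log(2N\max_j\kappa_j))$ and gives
$$
\mathbb EG^2\le127\kappa^2|\mathcal N_i|L,\qquad(\mathbb EP^2)^{1/2}\le6\Lambda L,\qquad\mathcal H_\infty^2\le7|\mathcal N_i|\Lambda L .
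$$
Write $u^{(t)}=g^{(t)}+\varepsilon^{(t)}$ and add the bounds of Lemmas 1(a) and 6. For every $T$,
$$
\mathrm{Reg}_i(T)\le11\Lambda G-\frac{U(T)}{8G}+2\kappa\sqrt{P\,U(T)}+R\le11\Lambda G+8\kappa^2PG+R .
$$
The last expression does not depend on $T$. By Cauchy–Schwarz, $\mathbb E[PG]=\mathcal O(\kappa\sqrt{|\mathcal N_i|}\,\Lambda L^{3/2})$. Both $\Lambda\,\mathbb EG$ and $\mathbb ER$ are $\mathcal O(\kappa^2\sqrt{|\mathcal N_i|}\,\Lambda L)$. The theorem follows. ∎

## IV. Conclusions

We have shown that constant individual regret in general-sum games does not require reliable feedback. One uncoupled learner achieves it under unknown heterogeneous losses and under unobserved random delays. For a common delivery probability, its dependence on that probability is optimal. We have not shown that the dependence on $N$, $d$, $\kappa_i$ or the ratios $p_j/p_i$ is optimal. Our analysis also requires that delivered vectors be exact and that the channel statistics be constant in time.

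## Appendix

### A. Proof of Lemma 1

Both step sizes are nonincreasing, and $G_K=1/\gamma_{K+1}$. We use throughout that $\gamma_k\le1/8$, $\eta_k\le\gamma_k/8$, $|r_k|\le1$, $v_k\le1/4$, $\delta_k\le1$ and $\Lambda\ge2$. Put $\rho_k=r_k+\gamma_kr_k^2/8$, so that $|\rho_k|\le\frac{65}{64}|r_k|$. The definition of $\gamma_k$ gives
$$
\frac{\gamma_k^2}{\gamma_{k+1}^2}=1+\frac{\gamma_k^2\delta_k^2}{\Lambda}\le1.01,\qquad\frac1{\gamma_{k+1}}-\frac1{\gamma_k}\le\frac{\gamma_k\delta_k^2}{2\Lambda}. \tag{2}
$$

**Part (a).** Fix $k$. Let $z=\mathrm{sm}(\eta_kS_{k-1})$ and $r'(a)=g_{k-1}(a)-\langle x_k,g_{k-1}\rangle$. Then $z(a)=x_k(a)e^{-\gamma_kr'(a)}/Z$, where $1\le Z\le e^{1/8}$ by Jensen's inequality and $|r'|\le1$. Since $\langle x_k,r_k\rangle=0$, the mean value theorem gives
$$
\langle z,r_k\rangle=\frac1Z\sum_ax_k(a)r_k(a)\big(e^{-\gamma_kr'(a)}-1\big)=-\gamma_k\sum_ax_k(a)\,\omega(a)\,r_k(a)r'(a),
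$$
with $\omega(a)\in[e^{-1/4},e^{1/8}]\subset[0.77,1.14]$.

We have $-r_kr'\le-\frac34r_k^2+(r_k-r')^2$ entrywise. Also, $\langle x_k,(r_k-r')^2\rangle=\mathrm{sd}_{x_k}(g_k-g_{k-1})^2\le\delta_k^2$. Together with $z\le1.14x_k$, these give
$$
\langle z,r_k\rangle\le-0.57\gamma_kv_k+1.14\gamma_k\delta_k^2,\qquad\langle z,r_k^2\rangle\le1.14v_k .
$$
Using $e^y\le1+y+y^2$ for $|y|\le1$, and $\frac{1.14}8\big(1+(\frac{65}{64})^2\big)<0.3$, we obtain
$$
\frac1{\eta_k}\ln\langle z,e^{\eta_k\rho_k}\rangle\le\langle z,\rho_k\rangle+\eta_k\langle z,\rho_k^2\rangle\le-\frac{\gamma_kv_k}4+1.14\gamma_k\delta_k^2 . \tag{3}
$$

Let $\Phi_\eta(S)=\eta^{-1}\ln\big(d^{-1}\sum_ae^{\eta S(a)}\big)$. This is nondecreasing in $\eta$ by the power mean inequality. The left side of (3) equals $\Phi_{\eta_k}(S_k)-\Phi_{\eta_k}(S_{k-1})$. As $\eta_k$ is nonincreasing, $\Phi_{\eta_K}(S_K)$ is at most the sum of (3) over $k\le K$. Since $S_K(a)\le\Phi_{\eta_K}(S_K)+\Lambda/\eta_K$, for $K\ge1$ we get
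$$
S_K(a)\le\frac{8\Lambda}{\gamma_K}-\frac{W_K}8+1.14\sum_{k\le K}\gamma_k\delta_k^2 .
$$
Moreover, $\gamma_k\delta_k^2=\Lambda(\gamma_{k+1}^{-1}-\gamma_k^{-1})(1+\gamma_k/\gamma_{k+1})$. By (2), the last sum is at most $2.01\Lambda G_K$. Hence $S_K(a)+W_K/8\le11\Lambda G_K$. Part (a) follows from $\gamma_k\ge1/G_K$. The case $K=0$ is trivial.

**Part (b).** We first show that
$$
h(x_{k+1},x_k)\le\mu_k:=\gamma_k\delta_k+\eta_k\sqrt{v_k}. \tag{4}
$$
Let $\theta_k=\eta_kS_{k-1}+\gamma_kg_{k-1}$ and $\beta=\eta_k/\eta_{k+1}-1\ge0$. Then $(1+\beta)\theta_{k+1}=\theta_k+\xi$, where
$$
\xi=\eta_k\rho_k+\gamma_k(g_k-g_{k-1})+b\,g_k,\qquad b=\beta\gamma_{k+1}-(\gamma_k-\gamma_{k+1}).
$$
By (2),
$$
\Lambda\beta\le\frac{\gamma_k^2\delta_k^2}2+\frac{\eta_k\gamma_kv_k}8\le\frac{\mu_k}{16},\qquad\gamma_k-\gamma_{k+1}\le\frac{\gamma_k^3\delta_k^2}{2\Lambda}\le\frac{\mu_k}{256}.
$$
Therefore $|b|\le\mu_k/256$, $\|\xi\|_\infty\le1/2$ and $\mathrm{sd}_{x_k}(\xi)\le1.02\mu_k$.

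Along any path $y_s=\mathrm{sm}(\theta+s\zeta)$, differentiation gives $\|\frac{d}{ds}\sqrt{y_s}\|_2=\frac12\mathrm{sd}_{y_s}(\zeta)$. We join $x_k$ to $x_{k+1}$ by two such paths.

- The first is $y_s=\mathrm{sm}(\theta_k+s\xi)$ for $s\in[0,1]$. Here $y_s\le e\,x_k$, so its length is at most $\frac{\sqrt e}2\mathrm{sd}_{x_k}(\xi)\le0.85\mu_k$.
- The second is $y_s=\mathrm{sm}(s\theta_{k+1})$ for $s\in[1,1+\beta]$. For any distribution $y$ and $a\sim y$, we have $\mathbb P(-\ln y(a)>\ln d+t)\le e^{-t}$, and so $\mathrm{sd}_y(\ln y)\le\ln d+\sqrt2\le\Lambda$. Thus $\mathrm{sd}_{y_s}(\theta_{k+1})\le\Lambda/s$, and the length is at most $\Lambda\beta/2\le\mu_k/32$.

This proves (4). It remains to sum the squares. Put $\Gamma=\gamma_0^2G_K^2$. From (2) and $y\le(1+y)\ln(1+y)$,
$$
\sum_{k\le K}\gamma_k^2\delta_k^2\le1.01\Lambda\ln\Gamma .
$$
Next, group the indices $k\le K$ by the interval $(\bar\gamma/2,\bar\gamma]$ that contains $\gamma_k$, where $\bar\gamma\in\{\gamma_0,\gamma_0/2,\dots\}$. There are at most $1+0.73\ln\Gamma$ groups. For one group, let $Y_k=\bar\gamma W_k/(16\Lambda)$. Its increments are at most $1$, so within the group
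$$
\eta_k^2v_k=\frac{\gamma_k(W_k-W_{k-1})}{\big(8+\gamma_kW_{k-1}/(8\Lambda)\big)^2}\le\frac{16\Lambda(Y_k-Y_{k-1})}{(7+Y_k)^2}.
$$
The group contributes at most $16\Lambda\int_0^\infty(7+y)^{-2}dy=16\Lambda/7$. Consequently,
$$
\sum_{k\le K}\mu_k^2\le2.02\Lambda\ln\Gamma+\tfrac{32}7\Lambda(1+0.73\ln\Gamma)\le6\Lambda(1+\ln\Gamma).\qquad∎
$$

### B. Proof of Lemma 2

Fix $T<\infty$. Let $X_i=\gamma_0^2\,\mathbb EG_i(T)^2=1+\gamma_0^2\,\mathbb EV_i(T)/\Lambda$ and $X=\max_iX_i$. These are finite because $V_i(T)\le T$. The function $(1+\ln y)^2$ is concave on $[1,\infty)$. Hence Lemma 1(b) and Jensen's inequality give
$$
\big(\mathbb EP_j(T)^2\big)^{1/2}\le6\Lambda(1+\ln X)\quad\text{for all }j.
$$
Substituting into (1) yields
$$
X_i\le1+7\gamma_0^2\chi_i(1+\ln X).
$$
Since $1\le\sqrt X$ and $1+\ln X\le2\sqrt X$, we get $\sqrt X\le1+14\gamma_0^2\max_j\chi_j$. Thus $1+\ln X\le L$. Insert this into the two displays and let $T\to\infty$, using monotone convergence. ∎

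### C. Proof of Lemma 3

Let $\tau(t)$ be the last round $s\le t$ with $B_i^{(s)}=1$, or $1$ if there is none. Put $D_{j,t}=h(x_j^{(t)},x_j^{(\tau(t-1))})$. This is $\mathcal F_{t-1}$-measurable, and $D_{j,1}=0$. The first input adds at most $1$ to $V_i$. By Fact 1, a later input in round $t$ adds at most $\sum_{j\in\mathcal N_i}D_{j,t}^2$. Therefore
$$
\mathbb EV_i(T)\le1+\sum_{j\in\mathcal N_i}p_i\sum_{t\le T}\mathbb ED_{j,t}^2 . \tag{5}
$$
Fix $j$, and let $m_t$ be the Hellinger distance that agent $j$ would move if it received $u_j^{(t)}$. Then $m_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb EP_j(T)=p_j\sum_{t\le T}\mathbb Em_t^2$. The triangle inequality gives
$$
D_{j,t+1}\le(1-B_i^{(t)})D_{j,t}+B_j^{(t)}m_t .
$$
We square this and use $(1-B_i^{(t)})B_j^{(t)}\le B_j^{(t)}$, which requires no independence between agents:
$$
\begin{aligned}
\mathbb E[D_{j,t+1}^2\mid\mathcal F_{t-1}]&\le(1-p_i)D_{j,t}^2+2p_jD_{j,t}m_t+p_jm_t^2\\
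&\le\Big(1-\frac{p_i}2\Big)D_{j,t}^2+\Big(1+\frac{2p_j}{p_i}\Big)p_jm_t^2 .
\end{aligned}
$$
Taking expectations and summing over $t\le T$ gives $p_i\sum_{t\le T}\mathbb ED_{j,t}^2\le(2+4p_j/p_i)\,\mathbb EP_j(T)$. Substituting into (5) completes the proof. ∎

### D. Proof of Lemma 4

Omit the index $i$, and write $G=G(T)$ and $r^{(s)}(a)=\langle\mathbf 1_a-x^{(s)},u^{(s)}\rangle$. By Lemma 1(a), for every $t\le T$ and every $a$,
$$
\sum_{s\le t}B^{(s)}r^{(s)}(a)\le11\Lambda G-\frac1{8G}\sum_{s\le t}B^{(s)}r^{(s)}(a)^2 . \tag{6}
$$
Since $G\ge8$, we have $\sigma\ge8$. For integers $m\ge0$, let $\lambda_m=2^{-m}/(8\sigma)$ and
$$
M_t^{m,a}=\exp\Big(\lambda_m\sum_{s\le t}(p-B^{(s)})r^{(s)}(a)-\lambda_m^2\sum_{s\le t}B^{(s)}r^{(s)}(a)^2\Big).
$$
For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$. A Bernoulli variable $B$ of mean $p$ thus satisfies $\mathbb Ee^{-B(y+y^2)}\le1-py\le e^{-py}$. Hence each $M^{m,a}$ is a nonnegative supermartingale starting at $1$. Define
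$$
Q=\max\Big\{0,\ \sup_{m,a,t}\ln\frac{M_t^{m,a}}{2^{m+1}d}\Big\}.
$$
Ville's inequality and a union bound give $\mathbb P(Q>y)\le e^{-y}$ for $y\ge0$, so $\mathbb EQ^2\le2$.

Let $Y=\max\{1,G/\sigma\}$, so that $\mathbb EY^2\le2$. On each sample path, choose the least $m$ with $2^m\ge Y$. Then $\lambda_m\le1/(8G)$ and $2^m\le2Y$. By the definition of $Q$,
$$
\sum_{s\le t}(p-B^{(s)})r^{(s)}(a)\le\frac1{8G}\sum_{s\le t}B^{(s)}r^{(s)}(a)^2+16\sigma Y\big(Q+\ln d+\ln(4Y)\big).
$$
Adding (6) cancels the quadratic terms:
$$
p\sup_{t\le T}\mathrm{Reg}(t)\le11\Lambda G+16\sigma Y\big(Q+\ln d+\ln(4Y)\big).
$$
Finally, $\mathbb E[YQ]\le2$, $\mathbb EY\le\sqrt2$ and $\ln(4Y)\le Y+0.39$. The right side therefore has expectation at most $11\Lambda\sigma+16\sigma(4.6+1.5\ln d)\le48\Lambda\sigma$. ∎

### E. Proof of Lemma 5

Let $\Delta_c^{(s)}=u_c^{(s)}-u_c^{(s-1)}$. By Fact 1, $\|\Delta_c^{(s)}\|_\infty\le\min\{1,H_s\}$. Both $\Delta_c^{(s)}$ and $H_s$ are $\mathcal F_{s-1}$-measurable. Telescoping gives
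$$
\varepsilon^{(t)}=\sum_cw_c\sum_{l=0}^{t-1}I_c^{t-l,l}\,\Delta_c^{(t-l)} . \tag{7}
$$
By Assumption 2,
$$
\mathbb E\sum_{s\le T}I_c^{s,l}H_s^2=q_{c,l}\,\mathcal H_T^2 . \tag{8}
$$
Apply the triangle inequality to (7) in the norm $(\mathbb E\sum_{t\le T}\|\cdot\|_\infty^2)^{1/2}$. By (8), the norm of $\varepsilon$ is at most $\sum_cw_c\sum_l\sqrt{q_{c,l}}\,\mathcal H_T\le\kappa\mathcal H_T$.

Next, $g^{(t)}-g^{(t-1)}=\sum_cw_c\Delta_c^{(t)}-\varepsilon^{(t)}+\varepsilon^{(t-1)}$, where $g^{(0)}=\varepsilon^{(0)}=0$. The same triangle inequality gives $(\mathbb EV(T))^{1/2}\le(1+2\kappa)\mathcal H_T\le3\kappa\mathcal H_T$. ∎

### F. Proof of Lemma 6

Write $\mathcal H=\mathcal H_\infty$ and $h_s=h(x^{(s+1)},x^{(s)})$. Let $y_c^{(s)}(a)=\langle\mathbf 1_a-x^{(s)},\Delta_c^{(s)}\rangle$. This vector is $\mathcal F_{s-1}$-measurable, and $\|y_c^{(s)}\|_\infty\le2\min\{1,H_s\}$. By (7), the sum in the lemma equals $A_1+A_2+A_3$, where
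$$
\begin{aligned}
A_1&=\sum_cw_c\sum_{l\ge0}\sum_{s\le T-l}I_c^{s,l}\big\langle x^{(s)}-x^{(s+l)},\Delta_c^{(s)}\big\rangle,\\
A_2&=\sum_cw_c\sum_{l\ge0}\sum_{s\le T-l}\big(I_c^{s,l}-q_{c,l}\big)y_c^{(s)}(a),\\
A_3&=\sum_cw_c\sum_{l\ge0}q_{c,l}\sum_{s\le T-l}y_c^{(s)}(a).
\end{aligned}
$$

*1) The term $A_1$.* By Fact 1, $\|x^{(s)}-x^{(s+l)}\|_1\le2\sum_{m=0}^{l-1}h_{s+m}$. Hence $\sum_s\|x^{(s)}-x^{(s+l)}\|_1^2\le4l^2P$. Cauchy–Schwarz and (8) give
$$
\mathbb E\sup_T|A_1|\le\sum_cw_c\sum_l2l\sqrt{q_{c,l}}\,\mathcal H\sqrt{\mathbb EP}\le2\kappa^2\mathcal H\sqrt{\mathbb EP}.
$$

*2) The term $A_2$.* Fix $c$ and $l$. The vector $(I_c^{s,l}-q_{c,l})y_c^{(s)}$ is $\mathcal F_{s+l}$-measurable and has mean zero given $\mathcal F_{s-1}$. Its squared sup norm has mean at most $4q_{c,l}\mathbb EH_s^2$. Along each residue class of $s$ modulo $l+1$, these vectors therefore form a martingale difference sequence. Apply Fact 2 to each class, and then Cauchy–Schwarz over the $l+1$ classes:
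$$
\mathbb E\sup_{T,a}|A_2|\le4e\sqrt\Lambda\,\mathcal H\sum_cw_c\sum_l\sqrt{(l+1)q_{c,l}}\le11\kappa^{3/2}\sqrt\Lambda\,\mathcal H .
$$
The last step uses $\big(\sum_l\sqrt{(l+1)q_{c,l}}\big)^2\le\big(\sum_l\sqrt{q_{c,l}}\big)\big(\sum_l(l+1)\sqrt{q_{c,l}}\big)\le\kappa^3$.

*3) The term $A_3$.* Extending each inner sum to $s\le T$ changes $A_3$ by at most $\sum_cw_c\sum_l2lq_{c,l}\le2\kappa^2$. All channels of the agent have the same mean age $\alpha\le\kappa$, so the components recombine. Summation by parts then gives
$$
\begin{aligned}
A_3&\le2\kappa^2+\alpha\sum_{s\le T}\big\langle\mathbf 1_a-x^{(s)},u^{(s)}-u^{(s-1)}\big\rangle\\
&=2\kappa^2+\alpha\big\langle\mathbf 1_a-x^{(T+1)},u^{(T)}\big\rangle+\alpha\sum_{s\le T}\big\langle x^{(s+1)}-x^{(s)},u^{(s)}\big\rangle .
\end{aligned}
$$
For distributions $x,x'$, write $x'-x=2\sqrt x(\sqrt{x'}-\sqrt x)+(\sqrt{x'}-\sqrt x)^2$. Centering $u\in[0,1]^d$ at its mean under $x$, we obtain
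$$
\langle x'-x,u\rangle\le2h(x',x)\,\mathrm{sd}_x(u)+h^2(x',x).
$$
Also, $\mathrm{sd}_{x^{(s)}}(u^{(s)})\le\sqrt{v_s}+\|\varepsilon^{(s)}\|_\infty$. Cauchy–Schwarz now yields $A_3\le2\kappa\sqrt{P\,U(T)}+R_3$, where
$$
R_3=3\kappa^2+\kappa P+2\kappa\Big(P\sum_{s\ge1}\|\varepsilon^{(s)}\|_\infty^2\Big)^{1/2}.
$$
By Lemma 5, $\mathbb ER_3\le3\kappa^2+\kappa\,\mathbb EP+2\kappa^2\mathcal H\sqrt{\mathbb EP}$.

The lemma follows with $R=\sup_T|A_1|+\sup_{T,a}|A_2|+R_3$. ∎
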